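# The Cost of Screening Typical Traces for Counterfactual Causes in a Rule-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual resimulation tests whether one event of a trace caused an outcome, at roughly the cost of one simulation. Testing $n$ events therefore costs about $n^2$, and Laurent, Yang and Fontana asked how to recognize the experiments worth running. We study this question on the random traces of one fixed Kappa rule set, which forms nothing larger than a dimer. Its copy numbers and two of its rate constants are parameters, and its mixture is small compared with the trace. In time about $n^\alpha$, resimulating the last $n^{\alpha/2}$ binding events yields about that many more correct verdicts than wrong ones. We prove that this margin can be beaten by a polynomial factor, for some $1\le\alpha<2$, if and only if the row sums of every matrix given by an arithmetic formula over a small field of characteristic two can be computed in truly subquadratic time. Consequently, if the Orthogonal Vectors conjecture holds, or if formula satisfiability requires essentially exhaustive search, plain resimulation achieves the optimal exponent on this model at every such time budget.

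## 1 Introduction

A rule-based model describes molecular interactions by local graph-rewriting rules [Danos *et al.*, 2007]. Simulating it produces a long trace of events, and causal analysis asks which of these events mattered for an outcome. Counterfactual resimulation [Laurent *et al.*, 2018] answers this question one event at a time: it blocks the event and samples what would then have happened, given everything the trace reveals about the underlying randomness.

That work leaves open how to choose experiments when a trace has millions of events, and suggests heuristics based on correlations in sampled traces. A worst-case lower bound would say little about this proposal, for two reasons. First, traces are produced by the model's own dynamics and not by an adversary. Second, a heuristic can be useful without being reliable, since even a weak hint saves experiments.

Earlier hardness results do not settle the matter. The analogous task for digital circuits, finding all single faults that change an output, was related to Boolean matrix multiplication in [Harel and Krishnamurthy, 1987], for adversarial circuits. Fine-grained reductions from the worst case to the average case are known for polynomial evaluation and counting problems [Ball *et al.*, 2017; Goldreich and Rothblum, 2017; Dalirrooyfard *et al.*, 2020], as are methods for amplifying small success probabilities [Hirahara and Shimizu, 2023]. We build on these ideas. Here, however, the only input is the record of random collisions in a well-mixed system, and we want the exact exponent that relates running time to predictive power. We make three contributions.

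1. We construct a fixed rule set in which the counterfactual worlds of a typical trace evaluate a common random polynomial at many random points.

2. We show how to amplify a weak predictor of these values. Up to lower-order factors, an advantage $\gamma$ costs only $\gamma^{-2}$ repetitions. This is what makes the final bound tight.

3. We deduce that, on this model, any polynomial improvement over plain resimulation is equivalent to a subquadratic worst-case algorithm for a general all-pairs problem. This remains true for heuristics that are first trained on the model for any polynomial time.

The equivalence is unconditional. This matters because several standard hardness hypotheses were recently refuted, including 3SUM, APSP, Hyperclique and the (Strong) Exponential Time Hypothesis [Alman and Vassilevska Williams, 2026; Fischer, 2026; OpenAI, 2026]. We use none of them.

## 2 A Hard Example

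### 2.1 Background on Counterfactuals

We use the semantics of [Laurent *et al.*, 2018]. An *event template* is a rule together with the identifiers of the agents it acts on. Each template has an independent Poisson *bell* that rings at the rate of its rule. The ringing times form the *schedule*. The trace $T$ executes a template whenever its bell rings and its precondition holds. Under an intervention $\iota$, the trace $T_\iota$ follows the same schedule but ignores blocked rings. Given an observed trace $\tau$, the probability that $\psi$ would have held under $\iota$ is $\mathbf P(\psi(T_\iota)\mid T=\tau)$.

If $\iota$ blocks one event, a counterfactual trace can be sampled in time proportional to the combined length of the two traces, times the number of rules, times the logarithm of the mixture size [Laurent *et al.*, 2018, Proposition 2].

### 2.2 An Enzyme That Evaluates Polynomials

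The model has two parameters: a length $n$ and a power of two $d=2^\kappa\ge\max(16,\log^2 n)$. The mixture contains one enzyme and $d+2$ substrates, each carrying a bit. Of these, $d$ are *mutable* and start with bit 0. They differ only in their identifiers $1,\dots,d$. The other two, written $\mathbf 0$ and $\mathbf 1$, carry those bits permanently. The enzyme repeatedly binds a substrate, processes it and releases it. We call this a *step*.

**The computation.** Let $\mathbb F$ be the field with $d$ elements. Fix a basis $\beta_1,\dots,\beta_\kappa$ over $\mathbb F_2$ and a nonzero linear map $\pi:\mathbb F\to\mathbb F_2$. Let $N_1,N_2,\dots$ run cyclically through the six off-diagonal $3\times3$ matrix units. Put
$$t=\lfloor\sqrt d\rfloor,\qquad \ell=2d^2(d+1)\kappa .$$
Steps are numbered from 1 and grouped into *rounds*. A round consists of $t+1$ *stretches* of $\ell$ steps, and a stretch consists of $\kappa$ equal *parts*.

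The enzyme keeps its position in the current round, an element $x\in\mathbb F$, a $3\times3$ matrix $Y$ and an output bit $o$. Initially $x=0$, $Y=I$ and $o=0$. A step in part $c$ of stretch $r$ does the following.

1. If the substrate's bit is 1, add $\beta_c$ to $x$.
2. If the step number is odd and the substrate is mutable, flip its bit.
3. If the stretch ends and $r\le t$, set $Y\leftarrow Y(I+xN_r)$ and then $x\leftarrow0$.
4. If the stretch ends and $r=t+1$, set $o\leftarrow o+\pi(xY_{13})$, and then $Y\leftarrow I$ and $x\leftarrow0$.

**The rules.** A step needs $O(\log d)$ bits of memory. It can therefore be performed by one fixed counter machine, with counters bounded by $\mathrm{poly}(d)$, in at most $K=\mathrm{poly}(d)$ instructions [Fischer *et al.*, 1968]. The initial counter values specify $d$ and $\mathbb F$.

We implement this machine by races between reactions, as in [Soloveichik *et al.*, 2008]. The control state and $o$ are sites of the enzyme. There are also $\mathrm{poly}(d)$ token agents, each tagged as belonging to one counter or to a sufficiently large reserve. Let $\lambda=1/(4n^5K)$.

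- The binding rule tests only that the two binding sites are free. Its rate is $\lambda^2/(d+2)$.
- Every other rule requires the enzyme to be bound and in a given control state, which it updates. Rules of rate 1 move a token between the reserve and a counter, read or write a site, or release the substrate.
- Each decrement rule competes with a rule of rate $\lambda$ that takes the zero branch without inspecting the counter.

The rule set does not depend on $n$ or $d$, and every complex is a monomer or a dimer. Without agent identifiers, the Markov chain has only $\mathrm{poly}(d)$ states. The difficulty we exhibit arises from conditioning on the identifiers recorded in a trace.

### 2.3 The Screening Problem

Let $\tau$ be the trace up to its $(n+1)$-st binding event. If this event has not occurred within $(n+1)(K+1)$ events, we cut the trace there. The *outcome* is the value of $o$ at the final time of $\tau$. One of the first $n$ binding events is a *cause* if, given $\tau$, blocking it changes the outcome with probability greater than $1/2$.

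**Definition 1** (Screener)**.** *A screener is a randomized algorithm that receives $\tau$ and labels each of these $n$ events with $+1$ (cause), $-1$ (not a cause) or $0$ (no opinion). Its score is the number of correct nonzero labels minus the number of wrong ones. Before seeing $\tau$, it may spend $\mathrm{poly}(n)$ time on training. Training is not counted in its running time.*

We work on a word RAM, with time stamps rounded to $O(\log n)$ bits. Rounded traces can be sampled to within total variation distance $n^{-10}$. This changes expected scores by $o(1)$, so we treat the sampling as exact.

Guessing at random has expected score zero. *Plain resimulation* replays $\tau$ and resimulates once from each of the last $h$ binding events. This takes time $(n+h^2)\,\mathrm{poly}(d)$ and, by Proposition 1 below, has expected score $(1-o(1))h$. Up to factors $\mathrm{poly}(d)$, time $n^\alpha$ thus buys a score of $n^{\alpha/2}$.

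We compare screening with an arithmetic version of the Formula-Pair problem of [Abboud and Bringmann, 2018].

**Definition 2** (Row Sums)**.** *The input is a field $\mathbb F_0$ of characteristic two with at most $s$ elements, an arithmetic formula $\Phi$ over $\mathbb F_0$ with at most $s$ leaves, and vectors $a_1,\dots,a_L,b_1,\dots,b_L\in\mathbb F_0^s$. The output is $\sum_j\Phi(a_i,b_j)$ for every $i$.*

**Theorem 1** (Cost of screening)**.** *For the model of section 2.2, the following are equivalent.*

*(a) For some $\delta>0$, Row Sums has a bounded-error algorithm running in time $L^{2-\delta}\mathrm{poly}(s)$.*

*(b) For some $\delta,\sigma>0$, there is a screener that, whenever $d\le n^\sigma$, runs in time $O(n^{2-\delta})$ and labels all $n$ events correctly with probability $1-o(1)$.*

*(c) For some $\alpha\in[1,2)$ and $\varepsilon,\sigma>0$, there is a screener that, whenever $n$ is large and $d\le n^\sigma$, runs in time $O(n^\alpha)$ and has expected score at least $n^{\alpha/2+\varepsilon}$.*

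**Corollary 1.** *No screener as in (b) or (c) exists if at least one of the following holds for randomized algorithms.*

*(i) (Orthogonal Vectors conjecture.) For no $\delta>0$ can an orthogonal pair between two lists of $L$ vectors in $\{0,1\}^s$ be detected in time $L^{2-\delta}\mathrm{poly}(s)$.*

*(ii) For no $\delta>0$ can satisfiability of Boolean formulas with $N$ variables and size $s$ be decided in time $2^{(1-\delta)N}\mathrm{poly}(s)$.*

*Proof.* A Boolean formula translates into an arithmetic formula over $\mathbb F_2$ of proportional size. Use one extra variable to discard each $b_j$ with probability $1/2$. If some pair satisfies the formula, some row sum is then 1 with probability at least $1/2$. Otherwise all row sums are 0. So (a) lets us detect satisfying pairs. For (i), take $\Phi(a,b)=\prod_k(1+a[k]b[k])$. For (ii), let the two lists contain all assignments to the two halves of the variables. □

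To our knowledge, neither (i) nor (ii) has been refuted. The next two sections provide the ingredients of Theorem 1, and Appendix B assembles them.

## 3 Reading Polynomials off a Trace

### 3.1 Blocking as Deletion

The substrates of successive binding events are independent and uniform. We can therefore sample $\tau$ in time $n\,\mathrm{poly}(d)$ by drawing a uniform word $w=z_1\cdots z_n$ over $\{1,\dots,d,\mathbf0,\mathbf1\}$ and simulating the model with $z_i$ as the $i$-th partner.

Let $O(w)$ be the output bit when the computation of section 2.2 processes $w$ without error. Let $w^{-i}$ be $w$ with its $i$-th letter deleted. Set $\chi_i=+1$ if $O(w^{-i})\ne O(w)$, and $\chi_i=-1$ otherwise.

**Proposition 1** (Blocking deletes a letter)**.** *With probability at least $1-n^{-2}$ over $\tau$, the following holds for every $i\le n$. Given $\tau$, blocking the $i$-th binding event changes the outcome with probability at least $1-1/n$ if $\chi_i=+1$, and at most $1/n$ if $\chi_i=-1$.*

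*Proof.* Together, the binding bells ring at rate $\lambda^2$. Let $R_i$ be the run that ignores the $i$-th of these rings, and let $R_0=T$. Call a run *clean* if, up to and including the $(n+1)$-st ring, it takes no zero branch on a nonempty counter and no binding bell rings while the enzyme is bound.

Consider one instruction. If the correct move is a zero branch, it has rate $\lambda$ and competes with errors of rate $\lambda^2$. Otherwise it has rate at least 1 and competes with errors of total rate at most $\lambda+\lambda^2$. In both cases an error comes first with probability at most $2\lambda$. Hence all of $R_0,\dots,R_n$ are clean except with probability $2\lambda nK(n+1)\le n^{-3}$.

When they are all clean, blocking the $i$-th binding event produces $R_i$. Its outcome is $O(w^{-i})$, and the outcome of $\tau$ is $O(w)$. By Markov's inequality, the conditional probability given $\tau$ that some run is not clean exceeds $1/n$ with probability at most $n^{-2}$. □

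### 3.2 Points and Terms

A *point* is a vector $v\in\mathbb F_2^d$. A *form* is a map $v\mapsto c_0+\sum_z c_z\,v[z]$ with coefficients in $\mathbb F$. A *term* is a tuple $f=(f_1,\dots,f_{t+1})$ of forms, with value
$$f(v)=f_{t+1}(v)\cdot\Big[\prod_{r=1}^t\big(I+f_r(v)N_r\big)\Big]_{13}.\tag{1}$$
For a list $B$ of terms, we write $P_B(v)=\pi\big(\sum_{f\in B}f(v)\big)$. A term is *uniform* if its coefficients are independent and uniform.

Let $e(z)\in\mathbb F_2^d$ be the unit vector of a mutable substrate $z$, and let $e(\mathbf0)=e(\mathbf1)=0$. Define
$$v_i=\sum_{k\le2\lfloor i/2\rfloor}e(z_k),\qquad D_j=\sum_{k<j,\ k\text{ even}}e(z_k).$$
In the run on $w^{-i}$, the letter at position $j>i$ of $w$ is processed at step $j-1$. The deletion thus exchanges odd and even steps. Just before that letter is read, the vector of mutable bits is
$$\sum_{k<i,\ k\text{ odd}}e(z_k)+\sum_{i<k<j,\ k\text{ even}}e(z_k)\;=\;v_i+D_j.\tag{2}$$

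Consider a complete round whose step numbers are all at least $i$. By (2), the value of $x$ at the end of each of its stretches is a form evaluated at $v_i$, and the coefficients of this form do not depend on $i$. The round therefore adds $\pi(f(v_i))$ to the output, for a term $f$ that is shared by all such $i$.

### 3.3 Programming a Typical Trace

A few letters suffice to control the points and the terms. Choosing the points and terms uniformly will leave the distribution of the trace unchanged.

**Definition 3** (Predictor)**.** *An $(m,q,\gamma)$-predictor first receives $m$ points $p=(p_1,\dots,p_m)$ and a random seed $\omega$, which it preprocesses in time $\mathrm{poly}(n)$. Given any list $B$ of $q$ terms, it then returns $g\in\{-1,0,1\}^m$, as a function of $(p,\omega,B)$, within its query time. We require*
$$\mathbf E\big[g_J\,(-1)^{P_B(p_J)}\big]\ge\gamma$$
*when $p$, $B$ and $J\in\{1,\dots,m\}$ are uniform, and independent of each other and of $\omega$.*

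For a screener with labels $y_i$, put $A_i=\mathbf E[y_i\chi_i]$.

**Proposition 2** (Screeners are predictors)**.** *Let $d\le n$ and $h\ge4\ell(t+1)$. Let $\ell<i_1<\dots<i_m\le n-h$ be congruent modulo $\ell$. A screener with running time $S$ yields an $(m,q,\gamma)$-predictor with query time $O(S)+n\,\mathrm{poly}(d)$, where*
$$\frac{h}{2\ell(t+1)}\le q\le n,\qquad \gamma=\frac1m\sum_jA_{i_j}-ne^{-d}.$$

*Proof.* Call a round *late* if all its step numbers lie in $[n-h,n-1]$. Let $q$ be the number of late rounds. It is at least $h/(\ell(t+1))-2$, which gives the stated bound. Let $B$ be the list of their terms. By section 3.2,
$$O(w^{-i_j})=G_j+P_B(v_{i_j}),\tag{3}$$
where $G_j$ is the output bit of that run just before the first late round.

We mark disjoint *cells* of $d^2$ positions in $w$ and assign a letter to each cell.

- *Point cells.* For each $j$, cut the $d^3$ positions ending at $2\lfloor i_j/2\rfloor$ into $d$ cells, assigned to the letters $1,\dots,d$.
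- *Term cells.* Each part of each stretch of a late round has $d^2(d+1)$ even steps $k$. Cut the corresponding positions $k+1$ into $d+1$ cells, assigned to $1,\dots,d,\mathbf1$.

The *switch* of a cell assigned to $z$ is its first position that holds $z$ or $\mathbf0$. A cell lacks a switch with probability $(1-2/(d+2))^{d^2}\le e^{-d}$. So all cells have one, except with probability $ne^{-d}$. Conditional on the positions of the switches and on all other letters, the choices between $z$ and $\mathbf0$ at the switches are independent fair bits.

Toggling the point switch for $(j,z)$ flips coordinate $z$ of $v_{i_j},\dots,v_{i_m}$, and changes nothing else in these $m$ points. Hence the settings of the point switches correspond bijectively to the tuples $(v_{i_1},\dots,v_{i_m})$.

Now fix the point switches. Term switches occupy odd positions within the late rounds, so they affect no $D_k$, no $v_{i_j}$ and no $G_j$. Consider a term switch in part $c$ of a stretch. If it is assigned to a mutable $z$, toggling it adds $\beta_c$ to the coefficient $c_z$ of that stretch's form, and possibly to $c_0$. If it is assigned to $\mathbf1$, toggling it adds $\beta_c$ to $c_0$ only. This system is triangular, so the settings of the term switches correspond bijectively to the lists $B$.

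The predictor's seed contains a uniform word and all the coins needed for simulation, training and screening. If a switch is missing, the predictor returns 0. Otherwise, preprocessing sets the point switches so that $v_{i_j}=p_j$, computes every $G_j$, and trains the screener. A query sets the term switches to realize $B$, generates the trace of the resulting word $w$, runs the screener, and returns
$$g_j=-y_{i_j}(-1)^{O(w)+G_j}.$$
Any changes the screener makes to its trained memory are then undone. By (3), $g_j(-1)^{P_B(p_j)}=y_{i_j}\chi_{i_j}$. For uniform $p$ and $B$, the switch settings are uniform, so the trace has its usual law on the event that no switch is missing. The bound on $\gamma$ follows. □

## 4 Amplifying Weak Predictions

A predictor may be right on only a small fraction of its inputs, or only slightly more often than chance. The next result turns it into an algorithm that is right almost everywhere on a much larger random instance.

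**Proposition 3** (Amplification)**.** *Let $n$ be large and $d\le n$. Consider an $(m,q,\gamma)$-predictor with $m,q\le n$ and $\gamma\ge1/n$. Let $Q$ bound its query time and the length of its inputs. Let $0<\theta<1$ satisfy $k:=\lceil8\theta^{-2}\ln n\rceil\le q$.*

*Suppose we are given $L_1\ge n^8$ points, with $m\mid L_1$, and $L_2$ terms arranged in blocks of size $\lfloor q/k\rfloor$, all independent and uniform. In time*
$$O\Big(L_1L_2\cdot\frac{kQ}{\theta\,\gamma^2mq}\Big)+L_1\,\mathrm{poly}(n)$$
*we can guess $P_B(u)$ for every point $u$ and every block $B$, so that each guess is wrong with probability at most $6\theta$.*

The proof is in Appendix A. As in proofs of the XOR lemma [Levin, 1987], we hide the block of interest among blocks whose values are known. We choose its position so that revealing it barely increases the second moment of the predictor's conditional advantage. We then weight each vote by that conditional advantage.

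The denominator $\gamma^2mq$ explains the exponent in Theorem 1. Ignore factors $\mathrm{poly}(d)$, and suppose a screener earns a score $M$ on the events at distance about $h$ from the end. Proposition 2 gives $m\approx q\approx h$ and $\gamma\approx M/h$. Thus $\gamma^2mq\approx M^2$, whatever the value of $h$. The cost per pair of a point and a term is $Q/M^2$, which beats direct evaluation as soon as $M$ exceeds $\sqrt Q$ by a polynomial factor.

## Conclusions and Future Work

We exhibited one rule set on whose random traces any polynomial gain over plain resimulation is equivalent to a subquadratic algorithm for Row Sums. Under either hypothesis of Corollary 1, no method for selecting experiments can guarantee such a gain for all models. This includes methods that learn correlations from polynomially many traces and counterfactual experiments. Under the same hypotheses, having finitely many species and a small Markov chain is not enough to make screening easy.

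The result has limits. The model is engineered, and its three time scales separate polynomially as $n$ grows. We do not know whether the theorem holds with constant rates, or for any model taken from biology. Our score also rewards the classification of many events. The cost of finding a single rare cause remains open, as does the cost of screening interventions that block several events together.

## A Proof of Proposition 3

**Choosing a position.** Split the predictor's terms into blocks $B_1,\dots,B_k$ of size $\lfloor q/k\rfloor$, and regard the leftover terms as part of $\omega$. For uniform inputs, let $Z$ be the variable whose mean appears in Definition 3. For $0\le r\le k$, put
$$Z_r=\mathbf E[Z\mid J,p,\omega,B_1,\dots,B_r],\qquad V_r=\mathbf E Z_r^2 .$$
Since $(Z_r)$ is a martingale, we have $\gamma^2\le V_0\le\dots\le V_k\le1$ and $\mathbf E(Z_{r+1}-Z_r)^2=V_{r+1}-V_r$. Since $(1+\theta^2/2)^k>n^2\ge\gamma^{-2}$, some $r<k$ satisfies $V_{r+1}\le(1+\theta^2/2)V_r$.

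We can sample $Z$ in time $\mathrm{poly}(n)$ by evaluating the terms directly. Moreover, $V_r$ is the mean product of two samples that share the conditioning variables and are otherwise independent. We can therefore compute estimates $\hat V_r$ to within $\theta^2\gamma^2/10$ in time $\mathrm{poly}(n)$, with exponentially small failure probability. Choose $r$ with $\hat V_{r+1}\le(1+\theta^2/2)\hat V_r+\theta^2\gamma^2/4$. If the estimates are accurate, such an $r$ exists and satisfies
$$V_{r+1}-V\le\theta^2V,\qquad\text{where }V:=V_r\ge\gamma^2.\tag{4}$$
We fix this $r$ from now on.

**Voting.** For $\rho\in\mathbb F_2^d$, let $B^\rho$ be obtained from $B$ by composing every form with $v\mapsto v+\rho$. This is a bijection on blocks, and $P_{B^\rho}(u+\rho)=P_B(u)$.

We perform $R=\lceil20/(\theta\gamma^2)\rceil$ independent trials. A trial draws a uniform shift $\rho$ and a uniform partition of the $L_1$ points into ordered batches of size $m$. For each batch, it does the following.

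1. Add $\rho$ to the points of the batch, obtaining $p$. Draw a fresh seed $\omega$ and fresh uniform blocks $B_i$ for $i\ne r+1$, and run the preprocessing.
2. For each $j$, compute the contribution $H_j\in\mathbb F_2$ at $p_j$ of all terms outside block $r+1$.
3. For each $j$, estimate by separate sampling the value of $Z_r$ at $(j,p,\omega,B_1,\dots,B_r)$, to within $\gamma^2/8$. Call the estimate $W_j$.
4. For every input block $B$, query the predictor with $B_{r+1}=B^\rho$. For each $j$, record the vote $W_jg_j(-1)^{H_j}$ for the $j$-th point of the batch and the block $B$.

We guess $(-1)^{P_B(u)}$ to be the sign of the average vote for $(u,B)$.

Steps 1–3 cost $\mathrm{poly}(n)$ per batch. Step 4 makes at most $2kL_2/q$ queries per batch. There are $RL_1/m$ batches in all, which gives the stated time.

**Correctness.** Fix one entry $u$ of the point list and one block $B$, and let $\mathcal I$ denote the whole random input. Given $\mathcal I$, the trials are independent and identically distributed.

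In one trial, let $J$ be the position of $u$ in its batch. Without conditioning on $\mathcal I$, the tuple $(J,p,\omega,B_1,\dots,B_k)$ has exactly the distribution used to define $Z$. With exact weights, the vote multiplied by $(-1)^{P_B(u)}$ is $X=Z_rZ$. The blocks after position $r+1$ are fresh, so
$$\mathbf E[X\mid\mathcal I]=\Gamma+\Delta,$$
where
$$\Gamma=\mathbf E[Z_r^2\mid\mathcal I],\qquad\Delta=\mathbf E[Z_r(Z_{r+1}-Z_r)\mid\mathcal I].$$

By Cauchy–Schwarz and (4), $\mathbf E|\Delta|\le\theta V$. Hence $|\Delta|\le V/4$ except with probability $4\theta$.

The variable $\Gamma$ depends only on the input points. For every fixed value of $u$, the point $u+\rho$ is uniform, and the other points of its batch are independent and uniform. Therefore $\mathbf E[\Gamma\mid u]=V$. Any other input point shares a batch with $u$ with probability at most $m/L_1$. Since $0\le Z_r^2\le1$, changing that point changes $\Gamma$ by at most $m/L_1$. The Efron–Stein inequality gives $\mathrm{Var}(\Gamma\mid u)\le m^2/L_1$. By Chebyshev's inequality,
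$$\mathbf P\big(|\Gamma-V|>V/4\big)\le\frac{16m^2}{L_1V^2}\le\frac{16}{n^2}\le\frac\theta2 .$$
The last step uses $\theta\ge n^{-1/2}$, which follows from $k\le n$.

Outside these two exceptional events, $\mathbf E[X\mid\mathcal I]\ge V/2$ and $\mathbf E[X^2\mid\mathcal I]\le\Gamma\le5V/4$. By Chebyshev's inequality again, the average of $X$ over the trials exceeds $V/4$, except with probability $20/(RV)\le\theta$. Using estimated weights changes this average by at most $\gamma^2/8\le V/8$, so it remains positive. With polynomially many samples, all the estimates relevant to $(u,B)$, including the $\hat V_r$, are accurate except with probability $\theta/2$. The total error is at most $6\theta$. □

## B Proof of Theorem 1

Throughout, we may assume $\delta\le1$. Logarithms of $n$ are absorbed into $\mathrm{poly}(d)$.

**(a) implies (b).** By Proposition 1, it suffices to compute $O(w^{-i})$ for all $i$. One pass over $w$ yields all states of the run on $w$, all points $v_i$ and all terms of section 3.2, in time $n\,\mathrm{poly}(d)$.

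Divide the rounds into consecutive groups of $\lceil\sqrt n\rceil$ rounds. For each $i$, start from the state after $i-1$ steps and simulate the run on $w^{-i}$ to the end of the group containing step $i$, or to the end of the word. This costs $n^{3/2}\mathrm{poly}(d)$ in total.

The complete rounds in each later group contribute $P_B(v_i)$, where $B$ lists their terms. If the matrices in (1) are multiplied along a balanced tree, $f(v)$ becomes a formula of size $\mathrm{poly}(d)$ in $v$ and the coefficients of $f$. So one instance of Row Sums, with $L=\sqrt n\,\mathrm{poly}(d)$, handles each pair of groups. There are $O(n)$ such pairs. We repeat each call $O(\log n)$ times and take the most frequent answer. The total time is $n^{2-\delta/2}\mathrm{poly}(d)$, which is $O(n^{2-\delta/4})$ if $\sigma$ is small enough.

**(b) implies (c).** Take $\alpha=2-\delta$ and $\varepsilon=\delta/4$. The expected score is $(1-o(1))n$.

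**(c) implies (a).** We use two classical facts. A formula of size $s$ can be efficiently rebalanced to depth $O(\log s)$ [Brent, 1974]. If $\Phi$ has depth $D$, then the identity matrix with $\Phi$ added at entry $(1,3)$ is an efficiently computable product of at most $4^D$ matrices $I+cN$. Here $N$ is an off-diagonal $3\times3$ matrix unit, and $c$ is a constant or a variable up to sign [Ben-Or and Cleve, 1992]. Inserting identity factors puts these matrices in our cyclic order and multiplies their number by at most six.

*Parameters.* Given an instance of Row Sums, let $d$ be the least power of $|\mathbb F_0|$ that is at least $(s\log L)^{C_1}$. For a large enough constant $C_1$, we have $\mathbb F_0\subseteq\mathbb F$, $s\kappa\le d$ and $s\le t$, and the product above can be padded to exactly $t$ factors. Let $n=\lfloor L^{1/C}\rfloor$, where the constant $C\ge8$ is fixed below. Then $d\ge\max(16,\log^2n)$.

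Fix a small constant $\sigma'\le\sigma$. If $d>n^{\sigma'}$, then $L\le\mathrm{poly}(s\log L)$ and direct evaluation is fast enough. We may therefore assume that $n$ is large and $d\le n^{\sigma'}$.

*Obtaining a predictor.* Proposition 1 and (c) give $\sum_iA_i\ge n^{\alpha/2+\varepsilon}-1$. Discard the indices $i\le\ell$ and $i>n-\lceil\sqrt n\rceil$, which loses $O(\sqrt n)$. Classify each remaining $i$ by its residue modulo $\ell$ and by the value $h=2^j\lceil\sqrt n\rceil$ for which $h\le n-i<2h$. There are at most $\ell\log n$ classes.

By estimating each $A_i$ to within $1/n$, in time $\mathrm{poly}(n)$, we find with high probability a class whose sum is at least $n^{\alpha/2+\varepsilon}/(2\ell\log n)$. Let $m\le h$ be its size. Proposition 2 gives a predictor with
$$\gamma=\frac{n^{\alpha/2+\varepsilon}}{4m\ell\log n}\ge\frac1n,\qquad q\ge\frac{h}{2\ell(t+1)},\qquad Q=n^\alpha\mathrm{poly}(d).$$
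Since $h\ge m$, it follows that
$$\frac{Q}{\gamma^2mq}\le n^{-2\varepsilon}\,\mathrm{poly}(d).\tag{5}$$

Set $\theta=1/(24\kappa(t+2)^2)$. Since $h\ge\sqrt n$, the condition $k\le q$ of Proposition 3 holds when $\sigma'$ is small.

*Reducing to uniform inputs.* Encode a vector of $\mathbb F^s$ as a point by listing its $s\kappa$ coordinates in the basis and appending uniform bits. Every affine function on $\mathbb F^s$ is a form in this encoding. For each $b_j$, the product above, with last form equal to 1, gives a term $f^j$ whose value at any encoding of $a\in\mathbb F^s$ is $\Phi(a,b_j)$. Pad the lists with dummy vectors and zero terms to meet the divisibility conditions of Proposition 3, keeping their lengths at most $2L$.

Choose a set $\Lambda$ of $t+2$ nonzero elements of $\mathbb F$. By Lagrange interpolation, there are nonzero weights $\mu_\xi$ such that $F(0)=\sum_{\xi\in\Lambda}\mu_\xi F(\xi)$ for every polynomial $F$ of degree at most $t+1$.

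Draw independent uniform vectors $a_i'\in\mathbb F^s$ and uniform terms $\tilde f^j$. Let $u_{i,\xi}$ be an encoding of $a_i+\xi a_i'$. The formula $\Phi$ has degree at most $s\le t$, and (1) has degree at most $t+1$ in the coefficients of the term. Interpolating twice gives, for every block $\mathcal B$ of indices and every basis element $\beta$,
$$\pi\Big(\beta\sum_{j\in\mathcal B}\Phi(a_i,b_j)\Big)=\sum_{\xi,\zeta\in\Lambda}\pi\Big(\sum_{j\in\mathcal B}\beta\mu_\xi\mu_\zeta\,(f^j+\zeta\tilde f^j)(u_{i,\xi})\Big).\tag{6}$$
Here $f^j+\zeta\tilde f^j$ is formed coefficient by coefficient.

Absorb the nonzero scalar $\beta\mu_\xi\mu_\zeta$ into the last form of each term. For each fixed $(\beta,\xi,\zeta)$, the resulting terms and the points $u_{i,\xi}$ are independent and uniform. We apply Proposition 3 to each of these $\kappa(t+2)^2$ instances.

For a fixed pair $(i,\mathcal B)$, all the required guesses are correct with probability at least $1-6\theta\kappa(t+2)^2=3/4$. The $\kappa$ left-hand sides of (6) then determine $\sum_{j\in\mathcal B}\Phi(a_i,b_j)$, because the bilinear form $(x,y)\mapsto\pi(xy)$ is nondegenerate. We repeat $O(\log L)$ times and take the most frequent value for each pair. With high probability all block sums are correct, and adding them gives the row sums.

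*Running time.* By Proposition 3 and (5), the total time is
$$\big(L^2n^{-2\varepsilon}+L\,n^{C_0}\big)\,\mathrm{poly}(d),$$
where the constant $C_0$ depends on the screener but not on $C$. Take $C=2C_0+8$. Since $d=\mathrm{poly}(s\log L)$, the time is at most $L^{2-\delta}\mathrm{poly}(s)$ with $\delta=\min(\varepsilon/C,1/4)$. □

## References

[Abboud and Bringmann, 2018] A. Abboud and K. Bringmann. Tighter connections between Formula-SAT and shaving logs. In *ICALP*, 2018.

[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[Ball *et al.*, 2017] M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan. Average-case fine-grained hardness. In *STOC*, 2017.

[Ben-Or and Cleve, 1992] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.

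[Brent, 1974] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

[Dalirrooyfard *et al.*, 2020] M. Dalirrooyfard, A. Lincoln, and V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. In *FOCS*, 2020.

[Danos *et al.*, 2007] V. Danos, J. Feret, W. Fontana, R. Harmer, and J. Krivine. Rule-based modelling of cellular signalling. In *CONCUR*, 2007.

[Fischer, 2026] N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.

[Fischer *et al.*, 1968] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2(3):265–283, 1968.

[Goldreich and Rothblum, 2017] O. Goldreich and G. N. Rothblum. Worst-case to average-case reductions for subclasses of P. ECCC report TR17-130, 2017.

[Harel and Krishnamurthy, 1987] D. Harel and B. Krishnamurthy. Is there hope for linear time fault simulation? In *FTCS*, 1987.

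[Hirahara and Shimizu, 2023] S. Hirahara and N. Shimizu. Hardness self-amplification: Simplified, optimized, and unified. In *STOC*, 2023.

[Laurent *et al.*, 2018] J. Laurent, J. Yang, and W. Fontana. Counterfactual resimulation for causal analysis of rule-based models. In *IJCAI*, 2018.

[Levin, 1987] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7(4):357–363, 1987.

[OpenAI, 2026] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, 2026.

[Soloveichik *et al.*, 2008] D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7(4):615–633, 2008.
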